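# Universal interpolation for twisted particle filters and hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal twisted particle filter is built from an eigenfunction that depends on the whole observation sequence. We show that this dependence is almost finite-dimensional, and in the same way for all models. We assume strong mixing, and observations that are discrete or have smooth densities. There are then $\varepsilon^{-o(1)}$ observation sequences and weight functions, chosen without knowing the model, which interpolate the optimal twisting function, the prediction filter and the log-likelihood increment to within $\varepsilon$. This holds for all data and on every state space, with no regularity in the hidden state. Consequently, $n^{o(1)}$ statistics of $n$ observations determine the likelihood of every such model up to a vanishing error, and one algorithm of almost linear cost predicts at an almost parametric rate. For $s$ observation symbols we find sharp laws. The best worst-case variance growth rate attainable with $r$ twisting functions is $r^{-(1/2+o(1))\log_s r}$, and the minimax prediction regret is $\exp(2\sqrt{\log s\,\log n})$ up to powers of $\log n$.

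## 1. Introduction

Consider a hidden Markov model (HMM) in which a Markov chain $(X_n)_{n\ge0}$, with initial law $\mu_0$ and transition kernel $f$ on a measurable space $\mathsf X$, is seen through conditionally independent observations $Y_n\in\mathsf Y$ with densities $g(X_n,\cdot)$. Write $\omega=(y_p)_{p\in\mathbb Z}$ for a point of $\Omega=\mathsf Y^{\mathbb Z}$, $\theta$ for the shift, and $Q_y(x,dz)=g(x,y)f(x,dz)$. The likelihood of $n$ observations is
$$Z_n^\omega=\mu_0Q_{y_0}\cdots Q_{y_{n-1}}1 .$$
Under strong mixing, Whiteley and Lee [23] associate with these kernels a unique triple satisfying
$$\eta^\omega Q_{y_0}=\lambda_\omega\eta^{\theta\omega},\qquad Q_{y_0}h^{\theta\omega}=\lambda_\omega h^\omega,\qquad \eta^\omega(h^\omega)=1. \tag{1.1}$$
Here $\eta^\omega$ is the prediction filter, $\lambda_\omega$ is the predictive density of $y_0$, and $h^\omega(x)$ is the normalized likelihood of the entire future given the present state $x$.

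The function $h$ governs the efficiency of particle filters. Given $N$ particles $\zeta^i$ at time $p-1$, the bootstrap filter draws the next generation from $\Phi^{\otimes N}$, where $\Phi\propto\sum_iQ_{y_{p-1}}(\zeta^i,\cdot)$. The filter *twisted* by a function $\psi$ on $\Omega\times\mathsf X$, bounded above and away from zero, draws it instead from
$$\frac1N\sum_{i=1}^N\frac{\psi^{\theta^p\omega}(z^i)}{\Phi(\psi^{\theta^p\omega})}\;\Phi^{\otimes N}(dz). \tag{1.2}$$
An importance weight then gives an unbiased estimate $\widetilde Z_n^{\omega,N}$ of $Z_n^\omega$. Let $\mathcal V^\omega_{n,N}$ be the second moment of $\widetilde Z_n^{\omega,N}/Z_n^\omega$. It is shown in [23] that $n^{-1}\log\mathcal V^\omega_{n,N}$ converges almost surely to a constant $\Upsilon_N(\psi)$ under any stationary ergodic law $\mathbb P$ on $\Omega$. It is also shown that twisting by $h$ is essentially the only change of measure in a broad class that makes this rate vanish.

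This leaves the question of how hard $h$ is to approximate. The general device in [23] is to look $\ell$ observations ahead. With $s$ observation symbols, this requires $s^\ell$ functions of $x$ and has error $O(\rho^\ell)$, where $\rho$ is the forgetting rate. Accuracy $\varepsilon$ therefore takes $\varepsilon^{-\log s/\log(1/\rho)}$ functions, and the exponent is arbitrarily large for slowly mixing models. Later methods linearize the model [1] or fit $\psi$ within a chosen family [9, 12, 17], and their accuracy depends on how well that family suits the model. The same issue arises for the filter, since exact finite-dimensional filters are exceptional [19]. We show that a number of functions smaller than every power of $1/\varepsilon$ is enough.

*Universal interpolation.* Our main result (Theorem 1) provides $R=\varepsilon^{-o(1)}$ sequences $\omega_1,\dots,\omega_R$ and bounded functions $L_1,\dots,L_R$ on $\Omega$ such that
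$$h^\omega\approx\sum_jL_j(\omega)h^{\omega_j},\qquad \eta^\omega\approx\sum_jL_j(\omega)\eta^{\omega_j},\qquad \log\lambda_\omega\approx\sum_jL_j(\omega)\log\lambda_{\omega_j},$$
uniformly in $\omega$ and to within $\varepsilon$. The nodes $\omega_j$ and weights $L_j$ do not depend on $f$, $g$ or the state space. In particular, strongly mixing HMMs lie in one approximate exponential family of dimension $n^{o(1)}$. For finite $\mathsf Y$ we determine the order of the least possible $\log R$.

*Twisting with $r$ functions.* It follows that $n^{o(1)}$ twisting functions, fixed before the data are seen, keep the relative variance bounded over $n$ steps with any number of particles. Our second result (Theorem 2) identifies what can be achieved with $r$ functions adapted to the model. The worst-case growth rate is
$$\Upsilon_N=r^{-(1/2+o(1))\log_sr}.$$
The leading term does not involve the mixing constants.

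*Prediction without a model.* Because the weights are universal, learning an unknown HMM becomes a linear regression. Theorem 3 gives an explicit algorithm that predicts any sequence almost as well as the best HMM chosen in hindsight. Theorem 4 determines the minimax logarithmic regret up to powers of $\log n$. Its second part needs neither strong mixing nor compactness.

Section 2 presents the interpolation theorem, Section 3 treats twisted particle filters, and Section 4 treats prediction. Section 5 discusses earlier work and limitations. Apart from one short argument in Section 3, the proofs are collected in the Appendix.

## 2. Nonnegative kernels and universal interpolation

### 2.1. Notation and conventions

Fix a probability measure $dy$ on $\mathsf Y$, a number $\kappa>1$, measurable functions $b_j:\mathsf Y\to[-1,1]$, and numbers $c_j\ge0$ with $\sup_{j\ge1}j^pc_j<\infty$ for every $p$. Let $\mathcal C$ be the class of all HMMs, with any state space and initial law, that satisfy two hypotheses.

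**(H1)** For some probability measure $\nu$ we have $f(x,dz)=f(x,z)\nu(dz)$. The densities $f(x,z)$ and $g(x,y)$ are jointly measurable and lie in $[1/\kappa,\kappa]$.

**(H2)** We have $g(x,y)=\sum_{j\ge1}a_j(x)b_j(y)$ for measurable functions with $|a_j|\le c_j$.

Hypothesis (H1) is the strong mixing assumption of [23], written with densities. Hypothesis (H2) concerns only the dependence on $y$. It holds on $\mathsf Y=[-1,1]^q$, with products of Chebyshev polynomials as the $b_j$, if every $y$-derivative of $g$ obeys a fixed bound.

The *finite case* means $\mathsf Y=\{1,\dots,s\}$ with $s\ge2$, $dy$ uniform, $b_j=1_{\{j\}}$ and $c_j=\kappa1\{j\le s\}$. There (H2) is automatic.

Constants $C,c>0$ and $\rho<1$ depend only on $\kappa$ and $(c_j)$, and may change from line to line. Further dependence is shown by a subscript. We count operations on real numbers, and evaluating a logarithm or a $b_j$ costs one operation. A bound $t^{o(1)}$ means that $C_\gamma t^\gamma$ can be achieved for every $\gamma>0$.

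We regard $Q_y$ as an operator on $L^2(\nu)$, with transpose $Q_y^{\mathsf T}$. Unmarked norms are $L^2$ norms or operator norms. We write
$$\langle u,v\rangle=\nu(uv),\qquad [u]=u/\nu(u),\qquad Q_{p,q}=Q_{y_p}\cdots Q_{y_{q-1}}.$$
For a window length $K\ge1$, put $l=[Q_{-K,0}^{\mathsf T}1]$ and $v=[Q_{1,K}1]$, and define
$$\eta_K^\omega(\varphi)=\langle l,\varphi\rangle,\qquad \lambda_K^\omega=\langle l,Q_{y_0}1\rangle,\qquad \Xi_K^\omega(\varphi)=\frac{\langle\varphi,v\rangle}{\langle l,Q_{y_0}v\rangle}. \tag{2.1}$$
The finite-window version of $h$ is $h_K^\omega(x)=g(x,y_0)\,\Xi_K^\omega(f(x,\cdot))$. By [23], Proposition 2, for $|\varphi|\le1$,
$$|\eta_K^\omega(\varphi)-\eta^\omega(\varphi)|+|\lambda_K^\omega-\lambda_\omega|+\|h_K^\omega-h^\omega\|_\infty\le C\rho^K. \tag{2.2}$$
The same bound holds if the window is started from any law in place of $\nu$. The constants are uniform over $\mathcal C$ by (A.1) below. Also $\lambda_\omega\in[\kappa^{-1},\kappa]$ and $h^\omega(x)\in[\kappa^{-4},\kappa^4]$.

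### 2.2. Approximation by kernels of finite rank

We repeatedly use a consequence of the singular value decomposition. If $A$ has Hilbert–Schmidt norm at most $B$, then for each integer $m\ge1$,
$$A=A'+A'',\qquad \operatorname{rank}A'\le m,\qquad \|A'\|\le\|A\|,\qquad\|A''\|\le Bm^{-1/2}. \tag{2.3}$$
Truncation destroys positivity, so we need a stability statement that does not require it.

**Lemma 1.** *Assume (H1). There is $\delta_0\in(0,1]$, depending only on $\kappa$, with the following property. Let $\widetilde Q_1,\dots,\widetilde Q_k$ be operators on complex $L^2(\nu)$ with $\|\widetilde Q_t-Q_{y_t}\|\le\delta\le\delta_0$. Then $\nu(\widetilde Q_1\cdots\widetilde Q_k1)\ne0$ and*
$$\big\|[\widetilde Q_1\cdots\widetilde Q_k1]-[Q_{y_1}\cdots Q_{y_k}1]\big\|\le C\delta,$$
*whatever the value of $k$. The same holds for the transposed operators.*

### 2.3. One dictionary for all models

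**Proposition 1.** *For every $M\ge2$ there is $C_M$ such that, for all integers $d,K\ge1$, one can construct $D\le C_M4^d$ measurable functions $u_1,\dots,u_D$ of $(y_{-K},\dots,y_{K-1})$ with the following properties.*

1. *Take any model in $\mathcal C$ and any real $\varphi$ with $\|\varphi\|\le1$. Each of the functions $\omega\mapsto\eta_K^\omega(\varphi)$, $\log\lambda_K^\omega$ and $\Xi_K^\omega(\varphi)$ is uniformly within $CM^{-d}$ of a linear combination of the $u_i$ with coefficients in $[-1,1]$.*
2. *We have $|u_i|\le\exp(C_MKd^3)$, and all $D$ values at a given $\omega$ can be computed in $(C_M4^dK)^C$ operations.*

*In the finite case one may take $C_M\le\exp(M^C)$.*

The point is that $M$ is arbitrary while the base $4$ is fixed. Every model is a small perturbation of one of finitely many systems of matrices. The perturbation is infinite-dimensional, but its Taylor coefficients up to degree $d$ involve only $O(4^d)$ scalar monomials. Enlarging the matrices widens the disc of convergence, and it changes only the constant in this count.

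**Theorem 1.** *For every $\gamma>0$ and $\varepsilon\in(0,1/2)$ there are $R\le C_\gamma\varepsilon^{-\gamma}$ sequences $\omega_1,\dots,\omega_R\in\Omega$ and measurable functions $L_j:\Omega\to[-2,2]$ such that, for every model in $\mathcal C$ and every $\omega\in\Omega$,*
$$\sup_{x\in\mathsf X}\Big|h^\omega(x)-\sum_{j=1}^RL_j(\omega)h^{\omega_j}(x)\Big|\le\varepsilon,$$
$$\sup_{|\varphi|\le1}\Big|\eta^\omega(\varphi)-\sum_{j=1}^RL_j(\omega)\eta^{\omega_j}(\varphi)\Big|\le\varepsilon,$$
$$\Big|\log\lambda_\omega-\sum_{j=1}^RL_j(\omega)\log\lambda_{\omega_j}\Big|\le\varepsilon.$$
*The $L_j$ depend only on the coordinates $y_p$ with $|p|\le C_\gamma\log(1/\varepsilon)$. They can all be evaluated in $C_\gamma\varepsilon^{-\gamma}$ operations from a table that depends only on $\mathcal C$, $\gamma$ and $\varepsilon$.*

*In the finite case, the least $R$ for which the three inequalities can hold satisfies*
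$$\log R\asymp\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0. \tag{2.4}$$

The theorem separates the work done on the data from the work done on the model.

**Corollary 1.** *(1) Take $\varepsilon=n^{-2}$ and $K=\lceil C\log n\rceil<n$. Extend the data $y_0,\dots,y_{n-1}$ to any $\omega\in\Omega$, and put $T_j=\sum_{p=K}^{n-1}L_j(\theta^p\omega)$. Then, for every model in $\mathcal C$,*
$$\Big|\log Z_n^\omega-\log Z_K^\omega-\sum_{j=1}^RT_j\log\lambda_{\omega_j}\Big|\le C/n .$$

*(2) Fix a model in $\mathcal C$ and a function with $|\varphi|\le1$. For each $j$, estimate $\eta^{\omega_j}(\varphi)$ by running a bootstrap filter with $\lceil R^2/\varepsilon^2\rceil$ particles through the $\lceil C\log(R/\varepsilon)\rceil$ observations of $\omega_j$ that precede time zero. If $\widehat\eta_j$ is the result, then*
$$\mathsf E\sup_{\omega\in\Omega}\Big|\eta^\omega(\varphi)-\sum_jL_j(\omega)\widehat\eta_j\Big|\le C\varepsilon .$$

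**Remark 1.** By part (1), the first $K$ observations and the $n^{o(1)}$ numbers $T_j$ are approximately sufficient for the whole of $\mathcal C$. For a model with $k$ states, the $\lambda_{\omega_j}$ are obtained from short forward recursions. Given the table, the likelihood then costs $(k^2+n)n^{o(1)}$ operations, in place of the forward algorithm's $nk^2$.

In part (2), a single simulation of size $\varepsilon^{-2-o(1)}$ serves all data at all times. Filtering then costs $\varepsilon^{-o(1)}$ per observation, against order $\varepsilon^{-2}$ for the bootstrap filter.

## 3. Twisted particle algorithms

### 3.1. Twisting by the interpolant

We first relate approximation error to variance. The upper bound below is a quadratic counterpart of [23], Proposition 5.

**Lemma 2.** *Assume (H1), and let $N\ge1$.*

1. *If $\sup_\omega\|\psi^\omega-h^\omega\|_\infty\le\varepsilon\le\kappa^{-4}/2$, then $\mathcal V^\omega_{n,N}\le C(1+C\varepsilon^2/N)^n$ for all $n$ and $\omega$.*
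2. *For every $\psi$ and every stationary ergodic $\mathbb P$,*
$$\Upsilon_N(\psi)\ge\frac c{N^2}\int\inf_{a\in\mathbb R}\nu\big(|h^\omega-a\psi^\omega|\big)^2\,\mathbb P(d\omega).$$

Applying part (1) to $\psi^\omega=\sum_jL_j(\omega)h^{\omega_j}$ gives $\Upsilon_N(\psi)\le C\varepsilon^2/N$. The rate therefore decays faster than every power of $R$. With $\varepsilon=n^{-1/2}$, a dictionary of $n^{o(1)}$ functions gives $\mathcal V^\omega_{n,N}\le C$ for every $\omega$, even when $N=1$.

### 3.2. The best dictionary for a given model

Fewer functions suffice when the weights may also depend on the model. The reason is the following lemma, whose proof explains the exponent in Theorem 2.

**Lemma 3.** *Let $Q_1,\dots,Q_s$ be operators of Hilbert–Schmidt norm at most $B$, and let $d\ge1$. There is an orthogonal projection $P$ of rank at most $ds^d$ such that, for all letters $y,y_1,\dots,y_d$,*
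$$\|(I-P)Q_{y_1}\cdots Q_{y_d}\|\le B^ds^{-d(d-1)/4},\qquad \|(I-P)Q_y\|\le Bs^{-(d-1)/2}.$$

*Proof.* For $1\le t\le d$, use (2.3) with $m=s^{d-t}$ to write $Q_y=Q'_{y,t}+Q''_{y,t}$. Expanding from the left until the first factor of finite rank gives
$$Q_{y_1}\cdots Q_{y_d}=\sum_{t=1}^d\big(Q''_{y_1,1}\cdots Q''_{y_{t-1},t-1}Q'_{y_t,t}\big)Q_{y_{t+1}}\cdots Q_{y_d}+Q''_{y_1,1}\cdots Q''_{y_d,d}.$$
For each $t$ there are $s^t$ bracketed operators, each of rank at most $s^{d-t}$. Let $P$ project onto the span of all their ranges. Only the last term survives multiplication by $I-P$, and its norm is at most $\prod_tBs^{-(d-t)/2}$. The second bound holds because the range of $P$ contains that of $Q'_{y,1}$. ∎

Say that $\psi$ has *rank at most $r$* if all the functions $\psi^\omega$ lie in one linear space of dimension at most $r$.

**Theorem 2.** *Consider the finite case, and let $r$ be sufficiently large.*

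1. *Every model in $\mathcal C$ admits a $\psi$ of rank at most $r$ such that, for all $N\ge1$ and all stationary ergodic $\mathbb P$,*
$$N\,\Upsilon_N(\psi)\le\exp\Big(-\frac{(\log r)^2}{2\log s}+C\log r\,\log\log r\Big).$$
2. *There is a model in $\mathcal C$ such that, with $\mathbb P$ its own stationary observation law, every $\psi$ of rank at most $r$ and every $N\ge1$ satisfy*
$$N^2\,\Upsilon_N(\psi)\ge\exp\Big(-\frac{(\log r)^2}{2\log s}-C\log r\,\log\log r\Big).$$

## 4. Prediction when the model is unknown

### 4.1. An algorithm of almost linear cost

Fix a measurable $H:\mathsf Y\to[-1,1]$. For a given model, let $m_p$ be the conditional mean of $H(Y_p)$ given $Y_0=y_0,\dots,Y_{p-1}=y_{p-1}$.

**Theorem 3.** *For every $\gamma>0$ there is an explicit algorithm which, given the horizon $n$, computes predictions $\widehat m_p$ from $y_0,\dots,y_{p-1}$ in at most $C_\gamma n^\gamma$ operations per step. For every data sequence and every model in $\mathcal C$,*
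$$\sum_{p<n}\big(H(y_p)-\widehat m_p\big)^2\le\sum_{p<n}\big(H(y_p)-m_p\big)^2+C_\gamma n^\gamma .$$
*If the data are generated by that model, then $n^{-1}\sum_{p<n}\mathbb E(\widehat m_p-m_p)^2\le C_\gamma n^{\gamma-1}$.*

The algorithm is online linear regression on the functions of Proposition 1. It does not need the table of Theorem 1.

### 4.2. The minimax rate

Let $\mathsf Y$ be finite. For a class $\mathcal D$ of models, the minimax regret is
$$\mathcal R_n(\mathcal D)=\inf_{\widehat P}\ \sup_{\mathcal D}\ \mathrm{KL}(P_n\,\|\,\widehat P),$$
where $P_n$ is the law of the first $n$ observations and $\widehat P$ ranges over laws on $\mathsf Y^n$. This is the least worst-case expected excess logarithmic loss, summed over $n$ predictions.

We also consider the class $\mathcal C'$ of models with $s$ symbols, arbitrary emission probabilities and the following property.

**(H3)** The initial law $\nu$ is invariant, $f(x,dz)=f(x,z)\nu(dz)$, and $\iint f^2\,d\nu\,d\nu\le\kappa^2$.

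For suitable $\kappa$, this includes nondegenerate stationary Gaussian autoregressive signals, and also signals that are not ergodic.

**Theorem 4.** *In the finite case, as $n\to\infty$:*

1. $\log\mathcal R_n(\mathcal C)=2\sqrt{\log s\,\log n}+O(\log\log n)$.
2. $\log\mathcal R_n(\mathcal C')\asymp\sqrt{\log n}$.

For comparison, the regret for unrestricted HMMs with $k$ states and a fixed alphabet is $O(k^2\log n)$; see [11] and its references. That bound is uninformative once $k$ reaches $\sqrt n$, whereas Theorem 4 is uniform over all state spaces. Some restriction on the kernel is needed, since renewal processes already have regret of order $\sqrt n$ [6].

## 5. Discussion

### 5.1. Relation to earlier work

Several ingredients of the proofs are classical.

- Analytic dependence of positive operator products on their factors goes back to Ruelle [18] and was developed for HMMs in [10, 21]. Lemma 1 is a statement of this kind.
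- Splitting a bounded kernel into a part of bounded complexity and a small remainder is the idea behind weak regularity [8].
- Taylor expansions are used to bound widths in [5].
- Choosing nodes to maximize a determinant is Auerbach's argument, and empirical interpolation [3] is a greedy relative.
- Lemma 3 builds on the improved decay of singular values under multiplication [13].
- The passage from coverings to regret is standard [24].

The step we believe to be new is the count in Proposition 1, whose exponential base does not depend on the rank. It turns analyticity into a subpolynomial bound over a class with infinitely many parameters.

Approximate sufficient statistics have been constructed for generalized linear models [16]. Filters based on expansions in the state variable, such as [15], draw their accuracy from regularity in that variable. Spectral learning [14] assumes finitely many states and conditions on singular values. Prediction from a fixed window [20] uses a table whose size is exponential in the window length.

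### 5.2. Forgetting alone is not enough

The upper bound on $f$ is essential. Let the state be a queue of $d+1$ symbols whose head is observed with noise. At each step, with equal probabilities, either advance the queue and append a uniform symbol, or redraw it entirely. Then $f(x,\cdot)\ge\nu/2$ for every $d$. Yet the conditional likelihoods of the next $d+1$ observations have at least $s^d$ orthogonal components of size $c^d$. Approximating them for all such models takes a power of $1/\varepsilon$ functions.

### 5.3. Limitations

The results are asymptotic. Our bound on $C_\gamma$ is doubly exponential in $1/\gamma$ even in the finite case, and $\kappa$ usually grows exponentially with the dimension of the state. We do not propose the dictionary of Proposition 1 as a practical one.

A twisted filter must also evaluate its basis functions and their integrals under $f$. Theorem 1 reduces this to a small problem that does not involve the data, but it does not supply closed forms. Finally, (H1) excludes Gaussian noise on unbounded spaces. Of the four theorems, only Theorem 4(2) goes beyond it.

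## Appendix: Proofs

### A.1. Proof of Lemma 1

Let $U$ be a product of $m$ operators whose kernels lie in $[\kappa^{-2},\kappa^2]$, and put $\tau=\nu(U1)$. Its kernel satisfies
$$\kappa^{-8}\tau\le U(x,z)\le\kappa^8\tau,\qquad |U(x,z)U(x',z')-U(x,z')U(x',z)|\le C\rho^m\tau^2. \tag{A.1}$$
The first bound holds because changing either argument changes the kernel by a factor of at most $\kappa^4$. The second follows from Birkhoff's theorem [4]: a positive operator whose image has projective diameter $\Delta$ contracts Hilbert's metric by $\tanh(\Delta/4)$. Here $\Delta\le8\log\kappa$.

Let $v$ be a probability density, and let $\xi$ be complex with $\|\xi\|\le\kappa^{-16}/2$. Then $\nu(Uv)\ge\kappa^{-8}\tau$ and $|\nu(U(v+\xi))|\ge\kappa^{-8}\tau/2$. Moreover,
$$[U(v+\xi)]-[Uv]=\frac{\nu(Uv)\,U\xi-\nu(U\xi)\,Uv}{\nu(Uv)\,\nu(U(v+\xi))}.$$
By (A.1) this has norm at most $C\rho^m\|\xi\|$. Fix $m$ so that this is at most $\|\xi\|/2$.

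The unperturbed normalized vectors are bounded by $\kappa^4$. For such $v$ and small $\delta$, perturbing a block of at most $m$ factors keeps the denominator nonzero and changes $[U(v+\xi)]$ by at most $C\delta$.

Split the whole product into blocks of length $m$, with any shorter block acting first on $1$. The errors after successive blocks satisfy $\Delta_1\le C\delta$ and $\Delta_{i+1}\le\Delta_i/2+C\delta$. Hence $\Delta_i\le2C\delta$, and for small $\delta_0$ the induction stays within $\|\xi\|\le\kappa^{-16}/2$. The transposed kernels obey the same bounds. ∎

### A.2. Proof of Proposition 1

For probability densities $l,v$ we have $\langle l,Q_yv\rangle\ge\kappa^{-2}$. After decreasing $\delta_0$, Lemma 1 therefore gives
$$\operatorname{Re}\langle\widetilde l,\widetilde Q\,\widetilde v\rangle\ge\kappa^{-2}/2 \tag{A.2}$$
whenever $\|\widetilde Q-Q_y\|\le\delta_0$ and $\widetilde l,\widetilde v$ are perturbed normalized vectors as in that lemma. This includes the constant function $1$.

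Put $\deg j=1+\lfloor\log_2j\rfloor$. For a nonempty word $\mathbf j=(j_1,\dots,j_k)$ of positive integers, put $\deg\mathbf j=\sum_t\deg j_t$. There are $2^{q-1}$ integers of degree $q$, so
$$\sum_j4^{-\deg j}=\tfrac12,\qquad \sum_{\mathbf j}4^{-\deg\mathbf j}=1. \tag{A.3}$$

*Step 1: finitely many templates.* Fix a model and $\varphi$. Let $A_j$ have kernel $a_j(x)f(x,z)$. Then $Q_y=\sum_jb_j(y)A_j$ and $\|A_j\|\le\kappa c_j$. Since $M^{\deg j}\le Mj^{\log_2M}$, we can choose $J$, independently of the model, with
$$\sum_{j>J}(1+M^{\deg j})\kappa c_j\le\delta_0/2 .$$

Write $f=f'+f''$ as in (2.3), with $f'$ of rank at most $m$. Let $W$ be the real span of $1$, $\varphi$, the range of $(f')^{\mathsf T}$, and the ranges of $a_jf'$ for $j\le J$. Its dimension is at most $r=2+(J+1)m$. Choose an orthonormal basis $e_1=1,e_2,\dots$ of $W$, and let $P$ project onto $W$.

For $j\le J$ we have $a_jf'=Pa_jf'P$. Round the matrix entries of this operator to multiples of $1/(r\sqrt m)$, and call the result $A_j^0=PA^0_jP$. Set $A_j^0=0$ for $j>J$, and put $E_j=A_j-A_j^0$.

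For $j\le J$ we have $\|E_j\|\le(\kappa c_j+1)m^{-1/2}$. We can thus fix $m$, independently of the model and of $\varphi$, so that
$$\sum_j(1+M^{\deg j})\|E_j\|\le\delta_0. \tag{A.4}$$

A *template* is a tuple $(A_1^0,\dots,A_J^0)$ of square matrices of a common size at most $r$, where the entries of $A^0_j$ lie on this grid and are bounded by $\kappa c_j+1$. There are at most $r(Cr\sqrt m)^{Jr^2}$ templates. Every model and $\varphi$ gives rise to one of them.

*Step 2: a Taylor expansion.* Put $Q_y^0=\sum_jb_j(y)A_j^0$ and
$$Q_y(z)=Q_y^0+\sum_jb_j(y)z^{\deg j}E_j,\qquad z\in\mathbb C,\ |z|\le M.$$
Then $Q_y(1)=Q_y$, and (A.4) gives $\|Q_y(z)-Q_y\|\le\delta_0$.

Let $F(z)$ be one of the three quantities in the proposition, computed from (2.1) with $Q_y(z)$ in place of $Q_y$ and with the principal logarithm. By Lemma 1 and (A.2), $F$ is holomorphic on $|z|<M$ and bounded there by $C$, uniformly in $K$ and $\omega$. If $F_k$ are its Taylor coefficients at zero, Cauchy's estimate yields
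$$\Big|F(1)-\sum_{k\le d}F_k\Big|\le CM^{-d}. \tag{A.5}$$

*Step 3: separating the model from the data.* Fix a template. For each word $\mathbf j$, introduce a matrix $\Theta_{\mathbf j}$ of the same size whose entries are distinct commuting indeterminates of degree $\deg\mathbf j$. Define matrices of formal power series by $S_{p,p}=G_{p,p}=I$ and, for $p<q$,
$$S_{p,q}=\sum_{\mathbf j\in\mathbb N^{q-p}}b_{j_1}(y_p)\cdots b_{j_{q-p}}(y_{q-1})\,\Theta_{\mathbf j},$$
$$G_{p,q}=S_{p,q}+\sum_{t=p}^{q-1}S_{p,t}\,Q^0_{y_t}\,G_{t+1,q}. \tag{A.6}$$
Form the series
$$\frac{(G_{-K,0})_{1i}}{(G_{-K,0})_{11}},\qquad \log\frac{(G_{-K,1})_{11}}{(G_{-K,0})_{11}},\qquad \frac{(G_{1,K})_{i1}\,(G_{-K,0})_{11}}{(G_{-K,K})_{11}}. \tag{A.7}$$
If a denominator has zero constant term, or the argument of the logarithm has a nonpositive constant term, set that series to zero.

The coefficient of a monomial in (A.7) is a function of $\omega$ determined by the template alone. Let $u_1,\dots,u_D$ list these coefficients over all templates, all $i$, and all monomials of degree at most $d$.

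Now return to the model of Step 1 and its template, and substitute
$$\Theta_{\mathbf j}=z^{\deg\mathbf j}\,PE_{j_1}\cdots E_{j_k}P .$$
Then $G_{p,q}$ becomes the matrix of $PQ_{y_p}(z)\cdots Q_{y_{q-1}}(z)P$. Indeed, (A.6) splits the expansion of this product at its first factor $Q^0_y=PQ^0_yP$.

The exceptional cases in (A.7) do not occur for this template, by Step 2 at $z=0$. So (A.7) becomes the Taylor series of $F$, with $e_i$ in place of $\varphi$. Since $\varphi\in W$, the sum $\sum_{k\le d}F_k$ is a linear combination of $u_1,\dots,u_D$. Each coefficient is a product of numbers $\langle e_i,E_{j_1}\cdots E_{j_k}e_{i'}\rangle$, possibly multiplied by a coordinate of $\varphi$. It lies in $[-1,1]$ and does not depend on $\omega$. With (A.5), this proves part (1).

*Step 4: counting.* Each word contributes at most $r^2$ indeterminates. By (A.3), the number of monomials of degree at most $d$ is at most
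$$4^d\sum_{\text{monomials}}4^{-\text{degree}}\le4^d\prod_{\mathbf j}\big(1-4^{-\deg\mathbf j}\big)^{-r^2}\le4^de^{2r^2}.$$
Thus $D\le C_M4^d$. In the finite case we can take $J=s$ and $m\le M^C$, which gives $C_M\le\exp(M^C)$.

Formulas (A.6) and (A.7) can be evaluated modulo monomials of degree greater than $d$. Only indices $j<2^d$ then appear in $S_{p,q}$, and the series for the reciprocal and the logarithm stop at the $d$th power. The cost is polynomial in $K$ and $C_M4^d$.

It remains to bound the $u_i$. Consider a template that arises from a model. The absolute coefficients of a truncated entry of $G_{p,q}$ sum to at most $(C2^dr)^{2K}$. By repeated use of (A.2), the constant terms of the denominators are at least $(2\kappa^2)^{-2K}$. The sum of absolute coefficients is submultiplicative, so all retained coefficients in (A.7) are bounded by $\exp(C_MKd^3)$. Clip every $u_i$ at this level. This changes nothing for such templates, and it proves part (2). ∎

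### A.3. Proof of the upper bounds in Theorem 1 and of Corollary 1

We may assume that $\gamma<1$ and that $\varepsilon$ is small. Let $\mathcal U$ be the span of the $u_i$ and of the products $b_j(y_0)u_i$ with $j<2^d$. Its dimension $R$ is at most $C_M8^d$.

We have $\sum_{j\ge2^d}c_j\le C_MM^{-d}$ and $\|f(x,\cdot)\|\le\kappa$. Proposition 1 and (2.2) therefore show that each of the functions
$$\omega\mapsto h^\omega(x),\qquad\omega\mapsto\eta^\omega(\varphi),\qquad\omega\mapsto\log\lambda_\omega$$
is within $C_MM^{-d}+C\rho^K$ of $\mathcal U$. This holds uniformly over models, $x$ and $|\varphi|\le1$.

Choose the least $d$ and $K$ that make both terms at most $\varepsilon^2/2$. Then
$$8^d\le8\,(2C_M\varepsilon^{-2})^{\log8/\log M}.$$
For $M$ large in terms of $\gamma$, both $R^2$ and the evaluation cost are at most $C_\gamma\varepsilon^{-\gamma}$.

In the finite case, take instead $M=(\log(1/\varepsilon))^c$, with $c$ so small that $\log C_M\le\sqrt{\log(1/\varepsilon)}$. Then $d$ and $\log R$ are $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

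Let $v_1,\dots,v_R$ be a basis of $\mathcal U$. These functions are bounded and linearly independent, so the supremum of $|\det(v_i(\omega_j))|$ over all choices of nodes is finite and positive. Choose nodes that attain at least half of it. By Cramer's rule, the functions $L_j\in\mathcal U$ with $L_j(\omega_i)=1\{i=j\}$ satisfy $|L_j|\le2$.

Interpolation at these nodes is exact on $\mathcal U$. A function within $\varepsilon^2$ of $\mathcal U$ is therefore interpolated with error at most $(1+2R)\varepsilon^2\le\varepsilon$. The table consists of the coefficients of the $L_j$ in the spanning functions.

For Corollary 1(1), (2.2) gives $|\log(Z^\omega_{p+1}/Z^\omega_p)-\log\lambda_{\theta^p\omega}|\le C\rho^p$. Summing over $K\le p<n$ and applying Theorem 1 gives a total error of at most $C\rho^K+n\varepsilon$.

For part (2), under (H1) a bootstrap filter with $N$ particles has mean absolute error at most $CN^{-1/2}$ for $|\varphi|\le1$, uniformly in time and data ([7], Theorem 7.4.4). With (2.2), this gives $\mathsf E|\widehat\eta_j-\eta^{\omega_j}(\varphi)|\le C\varepsilon/R$. Now sum over $j$ and use $|L_j|\le2$. ∎

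### A.4. Proof of Lemma 2 and Theorem 2(1)

Let $\mathsf P^\psi$ be the law of generations $0,\dots,n$ under (1.2), started from $\mu_0^{\otimes N}$. When $\psi=h$, the estimate equals
$$\frac{\sum_ih^\omega(\zeta_0^i)}{\sum_ih^{\theta^n\omega}(\zeta^i_n)}\prod_{p<n}\lambda_{\theta^p\omega}$$
([23], Section 2.4). By (1.1) and the bounds on $h$, this is within a constant factor of $Z_n^\omega$. For general $\psi$, the estimate is this quantity multiplied by $d\mathsf P^h/d\mathsf P^\psi$. Hence
$$c\,\mathcal V^\omega_{n,N}\le\mathsf E^\psi\big[(d\mathsf P^h/d\mathsf P^\psi)^2\big]\le C\,\mathcal V^\omega_{n,N}. \tag{A.8}$$

At a given step, put $\Delta=h/\Phi(h)-\psi/\Phi(\psi)$, so that $\Phi(\Delta)=0$. The two transition densities with respect to $\Phi^{\otimes N}$ differ by $N^{-1}\sum_i\Delta(z^i)$.

In part (1), $|\Delta|\le C\varepsilon$ and the density in (1.2) is bounded below. The one-step $\chi^2$-divergence is thus at most $C\varepsilon^2/N$. Successive conditioning in (A.8) proves the claim.

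For part (2), Jensen's inequality bounds the logarithm of the middle term of (A.8) below by $\mathrm{KL}(\mathsf P^h\|\mathsf P^\psi)$. By Pinsker's inequality, followed by conditioning on $z^1$, each one-step divergence is at least
$$\frac12\Big(\int\Big|\frac1N\sum_i\Delta(z^i)\Big|\,d\Phi^{\otimes N}\Big)^2\ge\frac{\Phi(|\Delta|)^2}{2N^2}.$$
Since $\Phi\ge\nu/\kappa$, this is at least $cN^{-2}\inf_a\nu(|h-a\psi|)^2$. The chain rule and the ergodic theorem complete the proof of Lemma 2.

For Theorem 2(1), let $d$ be the largest integer with $ds^{d+1}\le r$. Take $P$ from Lemma 3 and set
$$\psi^\omega=\lambda_\omega^{-1}Q_{y_0}Ph^{\theta\omega}.$$
This has rank at most $r$. By (1.1),
$$h^\omega-\psi^\omega=Q_{y_0}(I-P)Q_{1,d+1}h^{\theta^{d+1}\omega}\Big/\prod_{p=0}^d\lambda_{\theta^p\omega}.$$
Since $\|Q_yu\|_\infty\le\kappa^2\|u\|$, we obtain $\|h^\omega-\psi^\omega\|_\infty\le C^ds^{-d^2/4}$. Now apply Lemma 2(1) and use $d=\log_sr-O(\log\log r)$. ∎

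### A.5. Proof of Theorem 3

We use the following bound for the Vovk–Azoury–Warmuth forecaster ([22], Theorem 1; see also [2]). Given any features $x_p\in[-B,B]^D$ and responses $z_p\in[-1,1]$, it produces online predictions $\widehat z_p$, at cost $O(D^2)$ per step, such that for all $w\in\mathbb R^D$,
$$\sum_{p<n}(z_p-\widehat z_p)^2\le\sum_{p<n}(z_p-w\cdot x_p)^2+|w|^2+D\log(1+nB^2).$$

In Proposition 1, take the least $d$ and $K$ with $M^{-d}\le1/n$ and $\rho^K\le1/n$. Let $z_p=H(y_p)$ and $x_p=(u_i(\theta^p\omega))_{i\le D}$, where observations at negative times and at times $p,p+1,\dots$ are replaced by a fixed point of $\mathsf Y$.

The mean $m_p$ is the prediction filter applied to $\varphi(x)=\int g(x,y)H(y)\,dy$. The filter does not depend on present or future observations. So (2.2) and Proposition 1 provide $w\in[-1,1]^D$ with
$$|m_p-w\cdot x_p|\le C(\rho^p+1/n)\qquad\text{for all }p.$$
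The excess loss is therefore at most $C+D+D\log(1+nB^2)$, where $\log B=C_MKd^3$. For $M$ large, both this and the cost per step are at most $C_\gamma n^\gamma$. The last assertion follows on taking expectations, because $m_p$ is then the conditional mean of the response. ∎

### A.6. Proof of the upper bounds in Theorem 4

For a word $w=y_1\cdots y_k$, write $Q_w=Q_{y_1}\cdots Q_{y_k}$ and $Z_w=\langle1,Q_w1\rangle$. We use the following fact twice. If every $P_n$ is within divergence $\Delta$ of one of $\mathcal N$ fixed laws, then the uniform mixture of those laws gives $\mathcal R_n\le\log\mathcal N+\Delta$.

*Part (1).* Let $K=\lceil C\log n\rceil$. Apply Lemma 3 to the $Q_y$ and to their transposes. Let $P$ project onto the span of the two resulting spaces and of all $Q_w1$ and $Q_w^{\mathsf T}1$ with $|w|<d$, including the constant function. Its rank is $r\le Cds^d$. Write $P^\perp=I-P$.

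By (A.1), $\|Q_w\|\le CZ_w$ and $Z_wZ_{w'}\le CZ_{ww'}$. Lemma 3 therefore gives, for every word $w$,
$$\|P^\perp Q_w1\|+\|P^\perp Q_w^{\mathsf T}1\|\le\beta Z_w,\qquad \beta=C^ds^{-d^2/4}. \tag{A.9}$$
It also gives $\|P^\perp Q_y\|\le\delta=Cs^{-d/2}$. Choose $d=\sqrt{\log_sn}+O(1)$ so that $\beta^4\le1/n$. Then $K\delta\to0$.

For $|w|=k\le K+1$, put $\widetilde Q_w=Q_{y_1}PQ_{y_2}\cdots PQ_{y_k}$ and $\widetilde Z_w=\langle1,\widetilde Q_w1\rangle$. Expand each $P$ as $I-P^\perp$. A term containing $i$ factors $P^\perp$ has norm at most $C(C\delta)^iZ_w$, so
$$\|\widetilde Q_w\|\le C(1+C\delta)^kZ_w\le CZ_w.$$

Now group the terms of $\widetilde Z_w-Z_w$ by the positions of their first and last $P^\perp$. Up to sign, each of the at most $k^2$ groups has the form
$$\big\langle P^\perp Q_{w'}^{\mathsf T}1,\ \widetilde Q_{w''}P^\perp Q_{w'''}1\big\rangle,\qquad w=w'w''w''',$$
where $\widetilde Q_{w''}=I$ if $w''$ is empty. By (A.9),
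$$|\widetilde Z_w/Z_w-1|\le CK^2\beta^2 .$$

The numbers $\widetilde Z_w$ are determined by the $s$ matrices $PQ_yP$, written in an orthonormal basis that begins with $1$. Rounding their entries to multiples of $n^{-C}$, with $C$ large, changes $\widetilde Z_w$ by at most $Z_w/n$. The rounded matrices divide $\mathcal C$ into at most $\exp(Cd^2s^{2d}\log n)$ cells.

By (2.2), from time $K$ onwards the predictive density is $Z_{wy}/Z_w+O(1/n)$, where $w$ consists of the last $K$ observations. All predictive densities lie in $[1/\kappa,\kappa]$. By the chain rule, two models in the same cell satisfy
$$\mathrm{KL}(P_n\|P_n')\le CK+Cn(K^2\beta^2+1/n)^2\le CK^4.$$
Choosing one model from each cell gives $\mathcal R_n(\mathcal C)\le Cd^2s^{2d}\log n+CK^4$, as required.

*Part (2).* Here we take $g$ to be a probability mass function. Then $\sum_yQ_y=f$, and each $Q_y$ has Hilbert–Schmidt norm at most $\kappa$. Invariance gives $\|f\|\le1$.

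Take $P$ from Lemma 3, enlarged so that its range contains $1$. For $|w|=d+1$,
$$\|P^\perp Q_w\|_{\rm HS}\le\kappa^{d+1}s^{-d(d-1)/4}\le\tfrac12s^{-d-1}n^{-3},$$
for a suitable $d=O(\sqrt{\log n})$.

Round the matrix $PQ_wP$, and define $\widehat Q_w$ by adding the rounding error to $PQ_w$. With $O(\log n)$ digits per entry we can ensure that
$$\widehat Q_w=Q_w+E_w,\qquad\|E_w\|_{\rm HS}\le s^{-d-1}n^{-3}.$$
The numbers $\langle1,\widehat Q_{w_1}\cdots\widehat Q_{w_k}1\rangle$ depend only on the rounded matrices. These define $\mathcal N$ cells, with $\log\mathcal N\le\exp(C\sqrt{\log n})$.

Let $\overline E$ have kernel $\sum_w|E_w(x,z)|$, so that $\|\overline E\|\le n^{-3}$. The kernels $Q_w$ are nonnegative. Hence, for $k=\lceil n/(d+1)\rceil$,
$$\sum_{w_1,\dots,w_k}\big|\langle1,\widehat Q_{w_1}\cdots\widehat Q_{w_k}1\rangle-Z_{w_1\cdots w_k}\big|\le\langle1,(f^{d+1}+\overline E)^k1\rangle-1\le2n^{-2}.$$
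Two models in the same cell thus have $\sum|P_n-P'_n|\le4n^{-2}$.

Let $\overline P$ be the average of $P_n'$ and the uniform law. The set where $P_n>2P'_n$ has $P_n$-probability at most $8n^{-2}$, so
$$\mathrm{KL}(P_n\|\overline P)\le\log4+8n^{-2}(\log2+n\log s).$$
This gives $\mathcal R_n(\mathcal C')\le\log\mathcal N+C$. ∎

### A.7. Proof of the lower bounds

*A family of models.* Let $\chi_0=1,\chi_1,\dots,\chi_{s-1}$ be a real orthonormal basis of $L^2(dy)$, so that $|\chi_j|\le\sqrt s$. Take a finite directed graph with $m$ vertices and a root $o$. Each edge $a$ has a label $j(a)\in\{0,\dots,s-1\}$ and a real weight $\sigma_a$. No edge leaving $o$ has label $0$.

Assign distinct Walsh functions $e_v$ to the vertices, on a discrete cube $\mathsf S$ with $m\le|\mathsf S|<2m$, and with $e_o=1$. These functions are orthonormal and take the values $\pm1$. Let $\nu$ be uniform on $\mathsf X=\mathsf Y\times\mathsf S$. For $x=(b,\xi)$ and $x'=(b',\xi')$, set
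$$f(x,x')=1+\sum_{a:\,u\to v}\sigma_a\,e_v(\xi)\,\chi_{j(a)}(b')\,e_u(\xi'),\qquad g(x,y)=1+\alpha\sum_{j\ge1}\chi_j(b)\chi_j(y).$$
Both integrate to one. Fix $\alpha>0$ small enough that $g\in[1/\kappa,\kappa]$. The model then belongs to $\mathcal C$ whenever $\|f-1\|_\infty\le1-1/\kappa$.

For any weights, $\|f-1\|_\infty\le\sqrt s\sum_a|\sigma_a|$. If only their magnitudes are prescribed, Hoeffding's inequality for random signs and a union bound provide signs with
$$\|f-1\|_\infty\le C\Big(\log m\sum_a\sigma_a^2\Big)^{1/2}. \tag{A.10}$$
Orthonormality gives $f1=1$ and, for $(j,u)\ne(0,o)$,
$$f(\chi_je_u)=\sum_{a:\,u\to v,\ j(a)=j}\sigma_ae_v. \tag{A.11}$$

Suppose the graph is a tree directed away from $o$. Then $\nu Q_y=\nu$ for all $y$. So the stationary observation law $\mathbb P$ is i.i.d. uniform, and $h^\omega=\lim_kQ_{0,k}1$.

Let $v$ be reached from $o$ by edges with labels $j_1,\dots,j_d$. Expand each $g$ in $Q_{0,k}1$ and apply (A.11) from right to left. Exactly one term has a component along $e_v$, and so
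$$\langle e_v,h^\omega\rangle=\mu_v\,\chi_v(\omega),\qquad \chi_v(\omega)=\prod_{t=1}^d\chi_{j_t}(y_{d+1-t}). \tag{A.12}$$
Here $|\mu_v|$ is at least $\alpha^d$ times the product of the $|\sigma_a|$ along the path. Distinct label sequences give functions $\chi_v$ that are orthonormal in $L^2(\mathbb P)$.

*The lower bound in (2.4).* For each of the $s^{d-1}$ label sequences with $j_1=1$, take the graph to be a single path with these labels and with weights $c/d$. For small $c$, all these models lie in $\mathcal C$.

By (A.12) and the first inequality of Theorem 1, each $\chi_v$ is within $\varepsilon(d/(\alpha c))^d$ of the span of the $L_j$. Choose the largest $d$ for which this distance is at most $1/2$. Then $d\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If $\Pi$ is the orthogonal projection onto that span in $L^2(\mathbb P)$, then
$$R\ge\operatorname{tr}\Pi\ge\sum_v\|\Pi\chi_v\|^2\ge\tfrac34s^{d-1}.$$

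*Theorem 2(2).* Let $d$ be the least integer with $s^{d-1}>r$. Let $\mathcal T$ be the tree of depth $d$ whose paths from the root carry all label sequences with $j_1=1$. Give each edge entering depth $t$ the magnitude $cs^{-t/2}/d$. Then $\sum\sigma_a^2\le c^2/d$ and $\log m\le Cd$, so (A.10) yields a model in $\mathcal C$ when $c$ is small. Each leaf satisfies
$$|\mu_v|\ge\mu:=(\alpha c/d)^ds^{-d(d+1)/4}.$$

Let $\psi$ have rank at most $r$. There are more than $r$ leaves, so some unit vector $e$ in the span of their Walsh functions is orthogonal to every $\psi^\omega$. It satisfies $\|e\|_\infty\le s^{d/2}$. By (A.12),
$$\int\inf_a\nu(|h^\omega-a\psi^\omega|)^2\,d\mathbb P\ge s^{-d}\int\langle e,h^\omega\rangle^2\,d\mathbb P\ge s^{-d}\mu^2=s^{-d^2/2-O(d\log d)}.$$
Lemma 2(2) completes the proof.

*The lower bounds in Theorem 4.* For a depth $d$ to be chosen, take $\mathcal T$ together with a second copy whose edges are reversed, the two sharing only the root. Fix their signs by (A.10).

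From each leaf $u$ of the first copy to each leaf $v$ of the second, add an edge with label $0$ and weight $cs^{-2d}\vartheta_{uv}$, where $\vartheta_{uv}=\pm1$. These added weights have total magnitude at most $c$. For small $c$, every choice of $\vartheta$ therefore gives a model in $\mathcal C$.

The closed walk from $o$ through $u$ and $v$ has length $k=2d+1$, and no other walk from $o$ has its label sequence $j_1,\dots,j_k$. By (A.11),
$$\mathbb E\Big[\prod_{t=1}^k\chi_{j_t}(Y_{p+k+1-t})\ \Big|\ X_0,Y_0,\dots,X_p,Y_p\Big]=\vartheta_{uv}\,\mu_{uv}.$$
Here $\mu_{uv}$ is a constant that does not depend on $\vartheta$, and $|\mu_{uv}|\ge s^{-d^2/2-Cd\log d}$.

The product is bounded by $s^{k/2}$, and its centered values on disjoint blocks are martingale differences. Average it over $\lfloor(n-1)/k\rfloor$ such blocks. By Chebyshev's inequality, the sign of the average determines $\vartheta_{uv}$ with error probability at most $1/4$, provided $n\ge Cks^k\mu_{uv}^{-2}$. This holds for
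$$d=\big\lfloor\sqrt{\log_sn}-C\log\log n\big\rfloor .$$

Give the $s^{2d-2}$ signs independent uniform priors. Minimax regret is at least the mutual information under any prior, so Fano's inequality gives
$$\mathcal R_n(\mathcal C)\ge I(\vartheta;Y_0,\dots,Y_{n-1})\ge\sum_{u,v}I(\vartheta_{uv};Y_0,\dots,Y_{n-1})\ge c\,s^{2d-2}.$$
This proves part (1).

The argument applies to any initial laws. Carry it out with $\sqrt\kappa$ in place of $\kappa$, and start each chain from its invariant law. The transition density with respect to that law is at most $\kappa$, so these models lie in $\mathcal C'$. This proves part (2). ∎
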